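\documentclass[12pt]{amsart}
\usepackage{geometry}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lem}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{rem}[theorem]{Remark}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\Sym}{\mathbb{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ep}{\varepsilon}
\newcommand{\de}{{\rm de}}
\newcommand{\lca}{{\rm lca}}
\newcommand{\tr}{{\rm trace}}

\title{Brownian motion tree likelihoods are universal}
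\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We prove a universality theorem for maximum likelihood estimation
under Brownian motion on a phylogenetic tree. For rational data, the
estimate can generate any real number field, the optimum can be any
algebraically isolated singular extremum defined over $\QQ$, and
likelihood regions can have any finite homotopy type. Deciding whether
the likelihood exceeds a given value is complete for the existential
theory of the reals. All of this holds whether or not the tree is
known. The toric structure of the model makes the constructions exact.
\end{abstract}

\maketitle

\section{Introduction}

A Brownian motion tree model describes a real-valued trait that drifts
along the edges of a phylogenetic tree and is observed at the leaves.
The problem of estimating the tree and its edge lengths by maximum
likelihood goes back to Felsenstein \cite{F73}. We ask how complicated
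the solution to this problem can be.

Let $T$ be a rooted binary tree with leaves $1,\ldots,n$, whose root $0$
has a single child $\rho$. Each vertex $v\neq 0$ has a \emph{clade}
$\de(v)$, the set of leaves below it, with indicator vector
$\one_v\in\RR^n$. If $\theta_v$ is the length of the edge above $v$, then
the covariance matrix is
$\Sigma=(\sigma_{ij})=\sum_v\theta_v\one_v\one_v^T$. These matrices form
a linear space $\cL_T$, and those with $\theta\geq 0$ form a cone
$\cL_{T,\geq}$. The union of these cones over all $T$ is the set $\cU_n$
of \emph{ultrametric matrices}, defined by
$\sigma_{ij}\geq\min\{\sigma_{ik},\sigma_{jk}\}\geq 0$; see \cite{DMS}.
Writing $\Sym^n_+$ for the positive definite cone, we obtain three
statistical models:
\begin{equation}\label{eq:models}
\cL_{T,\geq}\cap\Sym^n_+,\qquad \cL_T\cap\Sym^n_+,\qquad \cU_n\cap\Sym^n_+ .
\end{equation}
The first is Felsenstein's model on a known tree, the second is its
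linear relaxation, and in the third the tree is unknown. Given a sample
covariance matrix $S\in\Sym^n_+$, a \emph{maximum likelihood estimate}
(MLE) is a point of the model that maximizes
\[
\ell(\Sigma)\;=\;-\log\det\Sigma-\tr(S\Sigma^{-1}).
\]

Sturmfels, Uhler and Zwiernik \cite{SUZ} discovered that the inverses of
the matrices in $\cL_T$ form a toric variety, and they used this to solve
the likelihood equations exactly for small trees. For $n=4$ they found an
MLE that is not expressible in radicals \cite[Example 4.4]{SUZ}. Our
running example lives on the same tree.

\begin{example}\label{ex:run}
Let $T$ have the cherries $\{1,2\}$ and $\{3,4\}$, and consider
\[
S=\frac18\begin{bmatrix}22&14&17&7\\14&14&7&1\\17&7&22&14\\7&1&14&14\end{bmatrix},
\qquad
\hat\Sigma=\frac18\begin{bmatrix}18&14&8&8\\14&18&8&8\\8&8&18&14\\8&8&14&18\end{bmatrix}.
\]
We shall see that $\hat\Sigma$ is the unique MLE in $\cL_T\cap\Sym^4_+$.
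Its edge lengths are positive. The Hessian of $\ell$ at $\hat\Sigma$ is
singular: along one curve, $\ell$ falls off like a fourth power.\hfill\qed
\end{example}

By coupling many copies of this example we can produce essentially
arbitrary behavior. A binary tree is \emph{complete} if all its leaves
have the same depth.

\begin{theorem}\label{thm:univ}
In each of the following cases there are a complete binary tree $T$ and
a rational matrix $S\in\Sym^n_+$ such that the conclusion holds in all
three models \eqref{eq:models}.
\begin{enumerate}
\item Let $\alpha$ be a real algebraic number. Then the MLE is unique,
and its entries generate the field $\QQ(\alpha)$.
\item Let $f\in\QQ[w_1,\ldots,w_k]$ have a local minimum $f(0)=0$ that is
isolated among the complex critical points of $f$. Then the MLE is
unique, and in suitable local analytic coordinates $(w,y)$ centered at
it we have $e^{-\ell}=a+b\,(f(w)+|y|^2)$ with constants $a,b>0$.
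\item Let $X$ be a finite simplicial complex. Then some likelihood region
$\{\ell\geq c\}$ is homotopy equivalent to $X$.
\end{enumerate}
\end{theorem}

The same construction determines the computational complexity of the
problem. The class $\exists\RR$ consists of the problems that reduce in
polynomial time to deciding whether a semialgebraic set defined over
$\QQ$ is nonempty. It lies between NP and PSPACE, and $\forall\RR$ is the
class of complements; see \cite{SS}.

\begin{theorem}\label{thm:etr}
Fix one of the three models \eqref{eq:models}, and let $T$ and a rational
matrix $S\in\Sym^n_+$ be part of the input. Deciding whether
$\max\ell>-n-\log\phi$, for a given rational $\phi>0$, is
$\exists\RR$-complete. Deciding whether a given rational matrix
$\Sigma_0$ is an MLE is $\forall\RR$-complete. The latter problem stays
$\forall\RR$-hard under the promise that $\Sigma_0$ has positive edge
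lengths and is either the unique MLE or not even a local maximum.
\end{theorem}

In particular, fitting edge lengths on a known tree is NP-hard. Unless
${\rm NP}=\exists\RR$, the decision problem does not even lie in NP.

Earlier algebraic work on these models concerns generic data. Maximum
likelihood degrees were computed for small trees in \cite{SUZ,STZ} and
for star trees in \cite{CCMN}. Several related problems are known to
behave well. The dual MLE on a binary tree is a rational function of the
data \cite{STZ}, and its degree is known for all trees \cite{BCEMR}. The
MLE from a single sample has a combinatorial description \cite{THSZU}.
For large samples from the model, $\ell$ is concave on the relevant
region with high probability \cite{ZUR}. For discrete characters, the
likelihood can have multiple maxima \cite{CHHP}, and finding the best
tree is NP-hard \cite{CT,Roch}. Those theorems do not cover the Gaussian
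model. Our statements are patterned on the universality theorems of
Mn\"ev \cite{Mnev} and Vakil \cite{Vakil}. The idea of placing an
instance at a scale where only Taylor polynomials matter appears in
\cite{MS}.

Both theorems are consequences of Theorem~\ref{thm:main}, which says that
the likelihood can be prescribed along the double of any finite scheme.
It is stated in Section~\ref{sec:contrasts}. In
Section~\ref{sec:quartic} we show that a large family of quartic
polynomials arises as limits of likelihood functions. A limit says
nothing about number fields, so the error must be removed exactly. This
is done in Section~\ref{sec:toric}, where the toric structure reduces
the task to linear algebra. Section~\ref{sec:global} rules out competing
maxima, on $T$ and on all other trees. We deduce
Theorems~\ref{thm:univ} and~\ref{thm:etr} in Section~\ref{sec:apps}.

\section{Tree models and their contrasts}\label{sec:contrasts}

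We use Felsenstein's independent contrasts \cite{F73,F85} as coordinates.
Each of the $n-1$ inner vertices $v$ has two children $v'$ and $v''$, and
we give it a \emph{weight} $s_v\in\RR$. For a leaf $i$, let $\mu_i$ be the
$i$th unit vector in $\RR^n$. For inner vertices put
\[
\mu_v=s_v\mu_{v'}+(1-s_v)\mu_{v''},\qquad c_v=\mu_{v'}-\mu_{v''},
\qquad\text{and}\qquad c_0=z=\mu_\rho .
\]
The entries of $z$ sum to $1$, and those of the other $c_v$ sum to $0$.
We set $\omega_v=\sum_{i\in\de(v)}z_i$. Then $z$ agrees with
$\omega_v\mu_v$ on $\de(v)$, and $\omega_{v'}=s_v\omega_v$. Sums and
products involving the $c_v$ include $v=0$.

\begin{prop}\label{prop:contrast}
The formula $\Sigma^{-1}=K=\sum_v\lambda_vc_vc_v^T$ defines a bijection
between pairs $(s,\lambda)\in\RR^{n-1}\times\RR^n_{>0}$ and matrices
$\Sigma\in\cL_T\cap\Sym^n_+$. This map and its inverse are given by
rational functions over $\QQ$ without poles on these sets. We have
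$\det K=\prod_v\lambda_v$. Setting $\tau_v=s_v(1-s_v)/\lambda_v$ for inner
vertices and $\tau_i=0$ for leaves, we have
\begin{equation}\label{eq:theta}
\theta_{v'}+\tau_{v'}=(1-s_v)/\lambda_v,\qquad
\theta_{v''}+\tau_{v''}=s_v/\lambda_v,\qquad
\theta_\rho+\tau_\rho=1/\lambda_0 .
\end{equation}
\end{prop}

\begin{proof}
Let $Y$ have covariance matrix $\Sigma$, and let $\{i,j\}$ be a cherry
with parent $v$. Then $Y_i-Y_j$ has variance
$1/\lambda_v:=\theta_i+\theta_j>0$, and it is uncorrelated with all other
leaves. It is uncorrelated with $s_vY_i+(1-s_v)Y_j$ exactly when
$s_v=\lambda_v\theta_j$. This weighted mean and the other leaves follow
the model on the tree in which $v$ is a leaf with edge length
$\theta_v+\tau_v$. The change of variables has determinant $1$, and the
step can be reversed. The claim follows by induction.
\end{proof}

The toric structure is visible in these coordinates. If $i\neq j$ have
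most recent common ancestor $v=\lca(i,j)$, then the entries of
$K=(\kappa_{ij})$ satisfy
\begin{equation}\label{eq:toric}
\kappa_{ij}=\pi_v\,z_iz_j,\qquad\text{where}\quad
\pi_v=-\sum_{u}\frac{\theta_u}{\omega_u^2\,\tau_u(\theta_u+\tau_u)} .
\end{equation}
Here $u$ runs over the path from $\rho$ to $v$, ends included. Indeed,
$c_v$ contributes $-\lambda_v/(\omega_{v'}\omega_{v''})$ to $\pi_v$, and
the parent $t$ of each $u$ on the path contributes $\lambda_t/\omega_u^2$.
By \eqref{eq:theta}, passing from $t$ to $u$ therefore changes $\pi$ by
$\omega_u^{-2}\bigl((\theta_u+\tau_u)^{-1}-\tau_u^{-1}\bigr)$, where
$\pi_0=0$. Formula \eqref{eq:toric} is a form of the monomial
parametrization behind \cite[Theorem 1.2]{SUZ}.

Now fix the data $S$, and write $\langle a,b\rangle=a^TSb$. We define
\[
Q_v=\langle c_v,c_v\rangle\qquad\text{and}\qquad \Phi_S(s)=\prod_vQ_v .
\]
With $\psi(t)=t-1-\log t\geq0$, Proposition~\ref{prop:contrast} gives
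\begin{equation}\label{eq:profile}
-\ell\;=\;n+\log\Phi_S(s)+\sum_v\psi(\lambda_vQ_v).
\end{equation}
Hence we maximize $\ell$ on $\cL_T\cap\Sym^n_+$ by minimizing the
polynomial $\Phi_S$ on $\RR^{n-1}$ and setting $\lambda_v=1/Q_v$. To
analyze $\Phi_S$ we also need
\[
N_v=\langle\mu_v,\mu_v\rangle,\qquad
e_v=\langle\mu_{v'},\mu_{v''}\rangle,\qquad
r_v=\langle c_v,\mu_v\rangle .
\]
Expanding the definitions gives $Q_v=N_{v'}+N_{v''}-2e_v$ and
\begin{equation}\label{eq:rec}
\begin{aligned}
r_v&=\tfrac12(N_{v'}-N_{v''})+(s_v-\tfrac12)Q_v,\\
N_v&=\tfrac14(N_{v'}+N_{v''}+2e_v)+(s_v-\tfrac12)(N_{v'}-N_{v''})+(s_v-\tfrac12)^2Q_v .
\end{aligned}
\end{equation}
The pairs $(c_v,\mu_v)$ and $(\mu_{v'},\mu_{v''})$ have equal Gram
determinants, so
\begin{equation}\label{eq:gram}
Q_vN_v=N_{v'}N_{v''}-e_v^2+r_v^2 .
\end{equation}
We also have $(1-s_v)Q_v=N_{v'}-e_v-r_v$, $\,s_vQ_v=N_{v''}-e_v+r_v$, and
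$s_v(1-s_v)Q_v=N_v-e_v+(1-2s_v)r_v$. Thus, at $\lambda=1/Q$, the edge
from $v$ to an inner vertex $u$ has length
\begin{equation}\label{eq:length}
\theta_u=e_u-e_v\mp r_v+(2s_u-1)r_u,\qquad\text{where } e_0=r_0=0 .
\end{equation}

\begin{example}\label{ex:cell}
Take the tree in Example~\ref{ex:run} and a rational number $0<h<1/2$.
Give the leaves the \emph{positions} $\chi=(h,-h,h,-h)$. Let $F_+,F_-$ be
quadratic polynomials with leading coefficients $6$ and $2$. Let
$\alpha(u,\bar u)$ and $\beta(u,\bar u)$ be the symmetric polynomials,
affine in each argument, with $\alpha(x,x)\pm\beta(x,x)=F_\pm(x)$. We
define a matrix $S[F_+,F_-]$ by $S_{ij}=\alpha(\chi_i,\chi_j)$ if $i,j$
lie in the same cherry, and $S_{ij}=\beta(\chi_i,\chi_j)$ otherwise. It is
positive definite if $F_+$ and $F_-$ have no real roots.

Write the weights of the two cherries as $\frac12+\frac{u}{2h}$ and
$\frac12+\frac{\bar u}{2h}$. Both cherries have $Q_v=16h^2$, and
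\eqref{eq:gram} gives
\[
\Phi_S=(16h^2)^2\,(\Gamma+r_\rho^2),\qquad
\Gamma=\alpha(u,u)\,\alpha(\bar u,\bar u)-\beta(u,\bar u)^2 .
\]
By symmetry, $\Gamma$ is congruent to $(F_+F_-)(\frac{u+\bar u}2)$ modulo
$(u-\bar u)^2$. The \emph{standard choice}
\[
F_+=3(1+2x+2x^2),\qquad F_-=1-2x+2x^2
\]
has $F_+F_-=3(1+4x^4)$, and it yields $\alpha=2+u+\bar u+4u\bar u$ and
$\beta=1+2u+2\bar u+2u\bar u$. Therefore
\begin{equation}\label{eq:cell}
\Gamma=3+4(u-\bar u)^2+12\,u^2\bar u^2 .
\end{equation}
The unique minimizer of $\Phi_S$ has all three weights equal to $1/2$.
From the leaves upward, its edge lengths are $8h^2$, $1-4h^2$ and $1$.
Example~\ref{ex:run} is the case $h=1/4$.\hfill\qed
\end{example}

We come to our main result. Let $\cA$ be the ring of rational functions
in $\QQ(\ep)$ that have no pole at $\ep=0$.

\begin{theorem}\label{thm:main}
Let $J=\langle g_1,\ldots,g_r\rangle$ be a zero-dimensional ideal in
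$\QQ[w]=\QQ[w_1,\ldots,w_k]$, and let $f\in\QQ[\ep,w]$. There exist a
complete binary tree $T$, a symmetric matrix $S$ over $\cA$ with
$S(0)\in\Sym^n_+$, an element $\phi\in\cA$ with $\phi(0)>0$, and a
polynomial automorphism $s\leftrightarrow(w,y)$ of the space of weights,
defined over $\QQ[\ep,\ep^{-1}]$, such that
\begin{equation}\label{eq:main}
\Phi_S=\phi\cdot(1+\ep^{12}G),\qquad G=\ep f+H,\qquad
H\in\bigl(J+\langle y\rangle\bigr)^2\cA[w,y].
\end{equation}
There are a closed ball $B$ and a constant $\gamma>0$ such that, for all
small $\ep>0$:
\begin{enumerate}
\item[(a)] $H\geq\gamma\,(g_1^2+\cdots+g_r^2+|y|^2)$ on $B$;
\item[(b)] $G>1$ outside $B$;
\item[(c)] every $\Sigma$ in any of the models \eqref{eq:models} with
$\ell(\Sigma)\geq-n-\log(\phi(1+\ep^{12}))$ lies in $\cL_T$ and has
positive edge lengths.
\end{enumerate}
If $J=\langle w_1,\ldots,w_k\rangle^3$ and $f\in\QQ[w]$ is a quartic form,
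then $T$, $S$, $\phi$, the automorphism, and a sufficiently small rational
$\ep$ can be computed in polynomial time.
\end{theorem}

\section{Quartic polynomials from trees}\label{sec:quartic}

Let $T$ be the complete binary tree with $n=4m$ leaves. Its clades of
size four are called \emph{cells}. We identify a cell with its top vertex
$a$. The inner vertices strictly above the cells are called \emph{upper}.
We write $m_v$ for the number of cells in $\de(v)$ and $d_v$ for the
depth of $v$, with $d_\rho=1$. For cells $a\neq b$ we put
$d_{ab}=d_{\lca(a,b)}$. The leaves in each cell have the positions
$\chi_i=\pm h$. The number $h$ depends only on $m$, and it is chosen in
Lemma~\ref{lem:cherry}.

Our data depend on a parameter vector $\bp$. It consists of a univariate
polynomial $p_a$ of degree at most $3$ for each cell, and of a bivariate
polynomial $q_{ab}$, affine in each argument, for each pair of cells
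$a<b$. The standard $F_+$ and $F_-$ are coprime. By Hensel's lemma they
lift uniquely, with the same leading coefficients, to a factorization
\[
F^a_+(x)\,F^a_-(x)=3\bigl(1+4x^4+\ep^{12}p_a(x/\ep^3)\bigr)
\]
over $\QQ[\bp][[\ep^3]]$. Let $S(\bp,\ep)$ be the symmetric matrix with
diagonal blocks $S[F^a_+,F^a_-]$ and
\begin{equation}\label{eq:cross}
S_{ij}=\ep^5d_{ab}+\ep^7q_{ab}(\chi_i/\ep^3,\,\chi_j/\ep^3)
\qquad\text{for } i\in\de(a),\ j\in\de(b),\ a<b .
\end{equation}
The entries \eqref{eq:cross} are divisible by $\ep$. Hence
$S^0=S(\bp,0)$ is a direct sum of $m$ standard blocks. Applying
\eqref{eq:gram} from the top down, we obtain
\begin{equation}\label{eq:product}
\Phi_S=(768h^4)^m\prod_{a\text{ cell}}\frac{\Gamma_a+r_a^2}{3}
\prod_{v\text{ upper}}\Bigl(1+\frac{r_v^2-e_v^2}{N_{v'}N_{v''}}\Bigr).
\end{equation}

We rescale the weights, using new variables $\xi_a,y_{a'},y_a$ for each
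cell $a$ and $y_v$ for each upper vertex $v$:
\begin{equation}\label{eq:coord}
\begin{gathered}
u_a=\ep^3\xi_a+\ep^6y_{a'},\qquad \bar u_a=\ep^3\xi_a-\ep^6y_{a'},\qquad
s_a=\tfrac12+\ep^6\bigl(\tfrac12y_a-y_{a'}\bigr),\\
s_v=\tfrac12+\ep^3A_v(\xi)+\ep^6\bigl(B_v(\xi)+\tfrac{m_v}{6}\,y_v\bigr).
\end{gathered}
\end{equation}
Here $u_a,\bar u_a$ encode the cherry weights as in
Example~\ref{ex:cell}, and $A_v,B_v$ are polynomials of degrees at most
$1$ and $2$ with coefficients in $\QQ[\bp]$. For $\ep\neq0$ this is a
polynomial automorphism whose inverse has degree at most two. Finally, set
\[
\eta=\tfrac49\sum_{a<b}d_{ab}^2,\qquad \phi=(768h^4)^m(1-\eta\,\ep^{10}),
\]
and let $\bar q_v$ be the average of $q_{ab}(\xi_a,\xi_b)$ over the pairs
with $\lca(a,b)=v$.

\begin{prop}\label{prop:limit}
One can choose $A_v,B_v$ so that the following identities hold in
$\QQ[\bp,\xi,y][[\ep]]$. For cells and upper vertices,
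\begin{equation}\label{eq:exp1}
r_v=\ep^6y_v+O(\ep^7),\qquad N_v=\frac{3}{2m_v}+O(\ep^3),\qquad
\omega_v=\frac{m_v}{m}+O(\ep^3).
\end{equation}
For upper vertices,
\begin{equation}\label{eq:exp2}
e_v=\ep^5d_v+\ep^7\bar q_v+O(\ep^{10}).
\end{equation}
Moreover $\Phi_S=\phi\,(1+\ep^{12}G)$, where, with positive rational
constants $\gamma_j$,
\begin{equation}\label{eq:limit}
G=4\sum_a\xi_a^4+P_{\bp}(\xi)+\sum_j\gamma_jy_j^2+O(\ep),\qquad
P_{\bp}=\sum_ap_a(\xi_a)-\frac89\sum_{a<b}d_{ab}\,q_{ab}(\xi_a,\xi_b).
\end{equation}
\end{prop}

\begin{proof}
In a cell we have $N_{a'}-N_{a''}=4\ep^6y_{a'}+O(\ep^9)$ and
$Q_a=2+O(\ep^3)$. So \eqref{eq:rec} gives $r_a=\ep^6y_a+O(\ep^9)$ and
$N_a=\frac12F^a_+(\ep^3\xi_a)+O(\ep^{12})$. Also
$\chi^T\mu_a=\ep^3\xi_a+O(\ep^{12})$.

Let $v$ be upper. The vectors $\mu_{v'}$ and $\mu_{v''}$ are affine
combinations of the $\mu_a$ below them, with coefficients
$2/m_v+O(\ep^3)$. Since $q_{ab}$ is affine in each argument, $e_v$ is the
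corresponding affine combination of the quantities
\begin{equation}\label{eq:pair}
\langle\mu_a,\mu_b\rangle=\ep^5d_v+\ep^7q_{ab}(\chi^T\mu_a/\ep^3,\,\chi^T\mu_b/\ep^3).
\end{equation}
This proves \eqref{eq:exp2}. We claim that, modulo $\ep^7$,
\[
N_v=\tfrac{3}{2m_v}+\ep^3\cdot(\text{affine in }\xi)
+\ep^5\cdot(\text{a number depending only on }d_v)
+\ep^6\cdot(\text{quadratic in }\xi).
\]
This holds for cells. Suppose it holds for $v'$ and $v''$. Then
$N_{v'}-N_{v''}$ has terms only in orders $3$ and $6$ modulo $\ep^7$, and
$Q_v=6/m_v+\ep^3\cdot(\text{affine})+O(\ep^5)$. By the first formula in
\eqref{eq:rec}, there are unique $A_v,B_v$ with
$r_v=\ep^6y_v+O(\ep^7)$. The second formula then proves the claim for $v$.

It remains to expand \eqref{eq:product} modulo $\ep^{13}$. The factor of
a cell $a$ and that of an upper vertex $v$ are
\[
1+\ep^{12}\bigl(4\xi_a^4+p_a(\xi_a)+\tfrac{16}{3}y_{a'}^2+\tfrac13y_a^2\bigr)
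\quad\text{and}\quad
1+\tfrac{m_v^2}{9}\bigl(\ep^{12}y_v^2-\ep^{10}d_v^2-2\ep^{12}d_v\bar q_v\bigr).
\]
There are $m_v^2/4$ pairs of cells with $\lca(a,b)=v$, so this gives
\eqref{eq:limit}.
\end{proof}

As $\bp$ varies, $P_{\bp}$ ranges over the space $\cP$ spanned by the cubes
$\xi_a^3$ and all polynomials of degree at most two.

\section{Toric interpolation}\label{sec:toric}

In this section we establish \eqref{eq:main} and part (a) of
Theorem~\ref{thm:main}. Let $1,b_1,\ldots,b_\nu\in\QQ[w]$ represent a
basis of $R=\QQ[w]/J$. Form the list consisting of $w_1,\ldots,w_k$ and
all sums of one, two or three of the $b_i$, repetitions allowed. Let $m'$
be the least power of two that is at least the length of the list, let
$m''$ be the least power of two that is at least $4(\nu+1)$, and put
$m=m'm''$. The clades with $m'$ cells are called \emph{blocks}. We label
each cell $a$ with a polynomial $W_a$ from the list, in such a way that
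the whole list appears in every block. Let $C_1,C_2$ be the clades of the
two children of $\rho$. Inside $C_1$ we fix distinct vertices
$v_0,\ldots,v_\nu$ whose children are blocks.

Let $I_0$ be the kernel of the map $\QQ[\xi]\to R$, $\xi_a\mapsto W_a$,
and let $I=I_0+\langle y\rangle\subset\QQ[\xi,y]$. Every element of $R$ is
the image of an affine function of the $\xi_a$ in any one block. We
identify each $w_i$ with one of the variables $\xi_a$ labelled by it. If
the differences $\xi_a-W_a(w)$ for the other cells are appended to $y$,
then $(w,y)$ is a polynomial coordinate system in which
$I=J+\langle y\rangle$. These will be the coordinates in
Theorem~\ref{thm:main}. For the proof we keep working with $(\xi,y)$.

\begin{lem}\label{lem:sos}
The map $\cP\to\QQ[\xi]/I_0^2$ is surjective. There is a polynomial
$P\in\cP$ such that $4\sum_a\xi_a^4+P$ lies in $I_0^2$ and is bounded
below on $\RR^m$ by the sum of the squares of a set of generators of $I_0$.
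\end{lem}

\begin{proof}
Choose variables $X_1,\ldots,X_\nu$ among the $\xi_a$ with labels
$b_1,\ldots,b_\nu$. Subtracting suitable affine functions of $X$ from
$\xi_a$ and from $\xi_a^2$, we get elements $l_a$ and $t_a$ of $I_0$. They
generate $I_0$. Indeed, modulo them each $\xi_a$ is affine in $X$, and so
is each $X_iX_j$, because $b_i$, $b_j$ and $b_i+b_j$ are labels.

Modulo the $l_a$, the cubes $\xi_a^3$ include the cubes of all sums of at
most three of the $X_i$. By polarization, these span the cubic forms in
$X$. So every polynomial of degree at most $3$ has the form
\begin{equation}\label{eq:cubic}
P'+\sum_al_aU_a\qquad\text{with } P'\in\cP,\ \deg U_a\leq2 .
\end{equation}
Changing $U_a$ by an affine function, we may assume $U_a\in I_0$. Then
the sum lies in $I_0^2$. Each monomial of degree $4$ is the top degree
part of a product of two quadrics in $I_0$. Hence every polynomial is
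congruent modulo $I_0^2$ to one of degree at most $3$, and surjectivity
follows.

Now write $4\sum t_a^2-4\sum\xi_a^4$ in the form \eqref{eq:cubic}. We have
$|U|^2\leq C(|t|^2+|l|^2)$ on $\RR^m$ for some integer $C$. On a ball this
holds because $U_a\in I_0$, and outside a large ball it holds because
$|t|^2$ grows like $|\xi|^4$. Hence
$|\sum l_aU_a|\leq|t|^2+(1+C)|l|^2$. With $P=P'+(C+2)|l|^2$ we get
\[
4\sum_a\xi_a^4+P\;=\;4|t|^2-\sum_al_aU_a+(C+2)|l|^2\;\geq\;|t|^2+|l|^2 .\qedhere
\]
\end{proof}

Choose a rational $\bp_0$ with $P_{\bp_0}=P$. An affine function can be
added to any $q_{ab}$ and compensated in $p_a$ and $p_b$. So we can also
arrange that, at $\bp_0$,
\begin{equation}\label{eq:signal}
\bar q_{v_0}=0,\quad \bar q_{v_1}=b_1,\quad\ldots,\quad\bar q_{v_\nu}=b_\nu
\qquad\text{in } R .
\end{equation}
The limit \eqref{eq:limit} is then
$G_0=4\sum\xi_a^4+P+\sum\gamma_jy_j^2$, and it lies in $I^2$.

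We shall compute in the free $\cA$-modules of finite rank
\[
\cO=\cA\otimes\QQ[\xi,y]/I^2,\qquad \cE=\cA\otimes I/I^2,\qquad
\cR=\cO/\cE=\cA\otimes R .
\]
Note that $\cE^2=0$, so $\cE$ is an $\cR$-module. Our goal \eqref{eq:main}
is the equation $\Phi_S=\Psi$ in $\cO$, where $\Psi=\phi\,(1+\ep^{13}f)$.

We first solve it approximately. Replace each $y_j$ in \eqref{eq:coord} by
$y_j+L_j(\xi)$, where $L_j$ is an unknown affine function. The class of
$G-\ep f$ modulo $I^2$ is a vector with entries in $\QQ[\bp,L][[\ep]]$. It
vanishes at $(\bp,L,\ep)=(\bp_0,0,0)$. By \eqref{eq:limit}, its derivative
there is $(\dot\bp,\dot L)\mapsto P_{\dot\bp}+2\sum\gamma_jy_j\dot L_j$. By
Lemma~\ref{lem:sos}, this maps onto
\[
\QQ[\xi,y]/I^2=\QQ[\xi]/I_0^2\,\oplus\,\bigoplus_jy_jR .
\]
So we can solve order by order in $\ep$. Fix a large integer $M$. After
truncation we obtain $\bp=\bp_0+O(\ep)$, $L=O(\ep)$ and $S$, all polynomial
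in $\ep$, such that
\begin{equation}\label{eq:approx}
S\equiv S(\bp,\ep)\ \text{ mod }\ep^M\qquad\text{and}\qquad
\Phi_S-\Psi\in\ep^M\cO .
\end{equation}
The coordinates are now fixed, and only $S$ will change. The elements
$s_v$, $1-s_v$, $\omega_v$ and $Q_v$ are nonzero constants modulo $\ep$,
so they are units in $\cO$. We put $K=\sum_vc_vc_v^T/Q_v$, and we let
$\pi_v$ be its toric parameters \eqref{eq:toric}.

\begin{lem}\label{lem:span}
Suppose that \eqref{eq:approx} holds with $M\geq16$. Then, in $\cR$:
\begin{enumerate}
\item[(i)] the $\cA$-span of the $z_i$ in any one block contains $\ep^3\cR$;
\item[(ii)] $\pi_\rho$ is $\ep^5$ times a unit, and the $\cA$-span of
$\pi_{v_0},\ldots,\pi_{v_\nu}$ contains $\ep^7\cR$.
\end{enumerate}
\end{lem}

\begin{proof}
For a cell $a$ we have $\omega_a=1/m+O(\ep)$ and
$\ep^{-3}\sum_{i\in\de(a)}\chi_iz_i=\xi_a/m+O(\ep)$. So (i) follows from
Nakayama's lemma.

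For (ii), we first show that $r_v\in\ep^{10}\cR$ for upper $v$. Let $u$ be
upper. The derivation $\partial/\partial y_u$ maps $I^2$ into $I$ and it
kills $\Psi$. It is a constant multiple of $\ep^6\partial/\partial s_u$.
Hence $\partial\Phi_S/\partial s_u\in\ep^{10}\cR$. The first term in
\eqref{eq:pair} does not depend on $(a,b)$, so
$\partial e_v/\partial s_u=O(\ep^7)$. The logarithmic derivative of
\eqref{eq:product} therefore gives
\[
\sum_{v\text{ upper}}(\text{unit})\cdot r_v\,\frac{\partial r_v}{\partial s_u}\;\in\;\ep^{10}\cR ,
\]
with units that do not depend on $u$. The matrix
$(\partial r_v/\partial s_u)$ is triangular, with the units $Q_v$ on its
diagonal. This proves $r_v\in\ep^{10}\cR$.

Now \eqref{eq:length} shows that $\theta_u=e_u-e_t+O(\ep^{10})=O(\ep^5)$ for
upper $u$ with parent $t$. By \eqref{eq:exp1} we have
$\omega_u\tau_u=3/(2m)+O(\ep^3)$. The sum in \eqref{eq:toric} telescopes to
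\[
\pi_v=-\tfrac49m^2\bigl(\ep^5d_v+\ep^7\bar q_v+O(\ep^8)\bigr).
\]
The vertices $v_0,\ldots,v_\nu$ have the same depth. By \eqref{eq:signal},
the elements $\ep^{-5}\pi_{v_0}$ and $\ep^{-7}(\pi_{v_i}-\pi_{v_0})$ reduce
to a basis of $R$ modulo $\ep$. This proves (ii).
\end{proof}

The polynomial $\Phi_S$ has degree $n$ in $S$. However, its class in $\cO$
is an affine function along certain directions. Call a symmetric matrix
$D$ \emph{admissible} if $c_v^TDc_v\in\cE$ for all $v$. Since $\cE^2=0$,
every admissible $D$ satisfies
\begin{equation}\label{eq:linear}
\Phi_{S+D}=\Phi_S\cdot\bigl(1+\tr(DK)\bigr)\qquad\text{in }\cO .
\end{equation}
The following key lemma says that there are enough admissible directions.

\begin{lem}\label{lem:key}
There is an absolute constant $M_0$ with the following property. If
{\rm(i)} and {\rm(ii)} hold, then every element of $\cE$ equals $\tr(DK)$
for an admissible $D$ with entries in $\ep^{-M_0}\cA$.
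\end{lem}

\begin{proof}
We extend scalars to the field $\QQ(\ep)$ and bound the poles at the end.
Let $\cM\subseteq\cE$ be the vector space of all $\tr(DK)$ with $D$
admissible. Call a form in $z$ \emph{null} if it is zero in $\cR$, so that
it defines an element of $\cE$. There are two sources of elements of $\cM$.

\smallskip
(A) \emph{If $l$ is a null linear form, then $l/Q_0\in\cM$.} Take
$2D=l\one^T+\one l^T$. Then $c_0^TDc_0=l(z)$, and $c_v^TDc_v=0$ for
$v\neq0$.

(B) \emph{If $q=\sum q_{ij}z_iz_j$ is null, where $i\in\de(v')$ and
$j\in\de(v'')$, then $\pi_vq\in\cM$.} Let $D$ be the matrix of $q$. Each
$c_u$ either vanishes on one of the two clades or is a multiple of $z$ on
each of them. So $c_u^TDc_u$ is a multiple of $q$, and $D$ is admissible.
The toric formula \eqref{eq:toric} gives $\tr(DK)=\pi_vq$.
\smallskip

By (i), every $g\in\cR$ is represented by a linear form supported on any
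prescribed block. Let $g^{(1)}$ and $g^{(2)}$ be such representatives
supported on $C_1$ and $C_2$.

\emph{Step 1. If $l$ is a null linear form supported on $C_1$ or on $C_2$,
then $\cR l\subseteq\cM$.} Say $l$ is supported on $C_1$. Applying (B) at
$\rho$ to $q=l\cdot(g/\pi_\rho)^{(2)}$ gives $gl\in\cM$.

\emph{Step 2. If $q$ is a null quadratic form supported on $C_1$, then
$\cR q\subseteq\cM$.} Let $v$ be one of $v_0,\ldots,v_\nu$. In each
monomial of $q$, replace the first factor by a representative supported on
$\de(v')$ and the second by one supported on $\de(v'')$. The result is a
form as in (B). It differs from $q$ by an $\cR$-linear combination of
forms as in Step~1. Hence $\pi_vq\in\cM$. By (ii), these $\pi_v$ span $\cR$.

\emph{Step 3. If $q$ is any null linear or quadratic form, then
$\cR q\subseteq\cM$.} Put $\delta(g)=g^{(1)}-g^{(2)}\in\cE$. For
$g,t\in\cR$ we have
\[
t\,\delta(g)-tg\,\delta(1)=
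\bigl[t^{(1)}g^{(1)}-(tg)^{(1)}1^{(1)}\bigr]-\bigl[t^{(1)}g^{(2)}-(tg)^{(1)}1^{(2)}\bigr].
\]
After multiplication by $\pi_\rho$, the first bracket lies in $\cM$ by
Step~2, and the second lies in $\cM$ by (B). As $\pi_\rho$ is invertible
and $t$ is arbitrary, we conclude that
\[
t\,\delta(g)-tg\,\delta(1)\in\cM\qquad\text{for all } g,t\in\cR .
\]
Taking $t=1/Q_0$ and using (A), we get $\cR\,\delta(1)\subseteq\cM$. It
follows that $\cR\,\delta(g)\subseteq\cM$ for all $g$. Every null linear
form is the sum of some $\delta(g)$ and two forms as in Step~1. This
settles the linear case. Modulo null linear forms, every quadratic form
is supported on $C_1$, so Step~2 settles the quadratic case.

\emph{Step 4. The null linear and quadratic forms generate $\cE$.} Let
$\cE'\subseteq\cE$ be the ideal of $\cO$ that they generate. Since
$\sum z_i=1$, every polynomial of degree at most two in $z$ equals a
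quadratic form. Hence each $z_iz_j$ is congruent modulo $\cE'$ to a linear
form that represents it. The same holds for $s_v$: if $l$ represents
$s_v$, then $\omega_v(s_v-l)=\omega_{v'}-\omega_vl$ lies in $\cE'$, and
$\omega_v$ is a unit. The $s_v$ generate the algebra $\cO$, so every
element of $\cO$ is congruent to a linear form. For an element of $\cE$
this form is null. Thus $\cE=\cE'\subseteq\cM$.

Finally we bound the poles. The $\cA$-module $\cE$ is spanned by
polynomials of degree at most $3$ in $(\xi,y)$. These have degree at most
$6$ in $s$, with poles of order at most $18$. So the reduction in Step~4
takes a bounded number of rounds. All steps above form sums of products of
a bounded number of factors. Poles enter these factors only through (i)
and (ii), with order at most $7$ per use, and sums do not increase pole
orders. The total order is therefore bounded independently of $J$, $f$,
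$m$ and $M$.
\end{proof}

\begin{proof}[Proof of \eqref{eq:main} and Theorem~\ref{thm:main}(a)]
Start from \eqref{eq:approx} with $M=M_0+19$. Adding
$l\one^T+\one l^T$ to $S$ changes $Q_0$ by $2l(z)$ and leaves the other
$Q_v$ unchanged. By (i), we can choose $l$ with entries in $\ep^{M-3}\cA$
so that $\Phi_S=\Psi$ in $\cR$. The new $S$ satisfies \eqref{eq:approx}
with $M-3$ in place of $M$, so Lemma~\ref{lem:span} applies to it.
Moreover $\Psi/\Phi_S-1\in\ep^{M-3}\cE$. By Lemma~\ref{lem:key} and
\eqref{eq:linear}, adding an admissible matrix with entries in
$\ep^{16}\cA$ gives $\Phi_S=\Psi$ in $\cO$.

The final matrix $S$ is congruent to $S(\bp,\ep)$ modulo $\ep^{16}$. So
$G=(\Phi_S/\phi-1)/\ep^{12}$ lies in $\cA[\xi,y]$, and
$H=G-\ep f$ equals $G_0+\ep H_1$ with $H_1\in I^2\cA[\xi,y]$. This is
\eqref{eq:main}. On any fixed ball, the sums of squares of two generating
sets of $I$ are comparable, and $|H_1|$ is at most a constant times such a
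sum. So Lemma~\ref{lem:sos} gives (a), for any choice of $B$.
\end{proof}

\section{Staying on the right tree}\label{sec:global}

We now regard $\ep$ as a small positive number. Implied constants may
depend on $J$ and $f$, but not on $\ep$.

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
Suppose that $G\leq1$ at some point. Since $S=S^0+O(\ep)$ and $S^0$ is
positive definite, we have $\Phi_S=(1+O(\ep))\Phi_{S^0}$ uniformly on
$\RR^{n-1}$. For the data $S^0$, all factors indexed by $a$ or $v$ in
\eqref{eq:product} are at least $1$. So each of them is $1+O(\ep)$ at our
point. By \eqref{eq:cell}, all $u_a$ and $\bar u_a$ are $O(\ep^{1/4})$.
Going up the tree with \eqref{eq:rec}, we find $s_v=\frac12+O(\ep^{1/4})$
for all $v$. Hence the unscaled coordinates $\tilde\xi=\ep^3\xi$ and
$\tilde y=\ep^6y$ are $O(\ep^{1/4})$.

The weights \eqref{eq:coord} are polynomials in
$\ep,\tilde\xi,\tilde y$. So $\ep^{12}G$ lies in
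$\cA[\tilde\xi,\tilde y]$. Give $\ep,\tilde\xi,\tilde y$ the degrees
$1,3,6$. As $G\equiv G_0$ modulo $\ep$, all terms of $\ep^{12}(G-G_0)$ have
degree at least $13$. Put $\varrho=\max\{1,|\xi|^{1/3},|y|^{1/6}\}$. We have
just seen that $\ep\varrho=O(\ep^{1/24})$. Hence
\[
|G-G_0|=\ep^{-12}\,O\bigl((\ep\varrho)^{13}\bigr)=O(\ep^{1/24})\,\varrho^{12}.
\]
On the other hand, $G_0\geq c\varrho^{12}-C$ for positive constants $c,C$.
So $\varrho$ is bounded independently of $\ep$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(c) for $\Sigma\in\cL_T$]
By \eqref{eq:profile} we have $G\leq1$. So $(\xi,y)$ is bounded,
$G=O(1)$, and $\sum\psi(\lambda_vQ_v)=O(\ep^{12})$. Thus
$\lambda_vQ_v=1+O(\ep^6)$. By \eqref{eq:theta}, \eqref{eq:length} and
Proposition~\ref{prop:limit}, every upper vertex has
$\theta_v=\ep^5+O(\ep^6)>0$. The other edge lengths tend to the positive
numbers $8h^2$, $1-4h^2$ and $1$.
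\end{proof}

It remains to treat unknown trees. Let $\Sigma\in\cL_{T',\geq}\cap\Sym^n_+$
satisfy the inequality in (c), where $T'$ is any binary tree. We shall
show that $T'=T$, using the following criterion. If
\begin{equation}\label{eq:clade}
\sigma_{ij}>\sigma_{ik}\qquad\text{for all distinct } i,j\in C\text{ and all } k\notin C,
\end{equation}
then $C$ is a clade of $T'$, because no such $k$ can lie below
$\lca(i,j)$. For positive definite matrices we write $\Delta(S,\Sigma)$
for the sum of $\psi$ over the eigenvalues of $S\Sigma^{-1}$. Thus
$\Delta(S,\Sigma)=\ell(S)-\ell(\Sigma)$.

\begin{lem}\label{lem:cherry}
Let $h=2^{-C_0m}$, where $C_0$ is a sufficiently large absolute integer.
Then, for small $\ep$, every cherry of $T$ is a cherry of $T'$.
\end{lem}

\begin{proof}
Let $Y$ have covariance matrix $\Sigma$. For each cherry $\{i,j\}$ of $T$,
pass to the \emph{midpoint} $(Y_i+Y_j)/2$ and the \emph{slope}
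$(Y_i-Y_j)/(2h)$. In these variables $S^0$ does not depend on $h$. Its
slopes have variance $4$, and its midpoint block $S^0_{\rm mid}$ is a
direct sum of copies of
$\left[\begin{smallmatrix}2&1\\1&2\end{smallmatrix}\right]$. Our
hypothesis becomes $\ell\geq-n-m\log48-O(\ep)$. It implies that
$\Delta(S,\Sigma)$ is at most an absolute constant times $m$. So the
eigenvalues of $\Sigma$ in the new variables lie in $[1/C,C]$, where
$C=2^{O(m)}$. Here and below, the constants in exponents are absolute.

Set $Y_0=0$. Up to sign, the covariance of $Y_i-Y_j$ and $Y_k-Y_l$ is the
length of the intersection of the corresponding two paths in $T'$. The
path joining the leaves of a cherry of $T$ has length at most $4Ch^2$.
Leaves in different cherries have distance at least $2/C$. So these short
paths are disjoint, and the slopes are uncorrelated. The covariance of a
slope and a midpoint is at most $2Ch$ in absolute value. Setting all these
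covariances to zero changes $\ell$ by at most $2^{O(m)}h$. For the
resulting block diagonal matrix we have
\[
\ell\;\leq\;-n-m\log 48-\Delta(S^0_{\rm mid},\Sigma_{\rm mid})+O(\ep).
\]
Hence $\Delta(S^0_{\rm mid},\Sigma_{\rm mid})\leq2^{O(m)}h+O(\ep)$. For
large $C_0$, it follows that $\sigma_{ij}>3/2$ if $\{i,j\}$ is a cherry of
$T$, and $\sigma_{ik}<3/2$ if $i,k$ lie in different cherries. Now apply
\eqref{eq:clade}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(c) for $\Sigma\in\cU_n$]
Prune the $2m$ cherries of $T'$ as in the proof of
Proposition~\ref{prop:contrast}. Their weights lie in $[0,1]$, so
$|u_a|,|\bar u_a|\leq h$. Let $S'$ and $\Sigma'$ be the covariance
matrices of the $2m$ weighted means under $S$ and $\Sigma$. The
off-diagonal entries of $\Sigma'$ are the $\sigma_{ij}$ with $i,j$ in
different cherries. Up to $O(\ep^{16})$, we have
$-\ell\geq n+2m\log(16h^2)+\log\det S'+\Delta(S',\Sigma')$. So our
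hypothesis gives
\begin{equation}\label{eq:budget}
\log(3^{-m}\det S')+\Delta(S',\Sigma')\;\leq\;-\eta\,\ep^{10}+O(\ep^{12}).
\end{equation}
Let $t$ be the maximum of $\ep^3$ and all $|u_a|,|\bar u_a|$. Write
$S'=S'_0+E$, where $S'_0$ consists of the $2\times2$ diagonal blocks of the
cells. These blocks have determinants $\Gamma_a+O(\ep^{16})$. By
Example~\ref{ex:cell} and the choice of $F^a_\pm$, there is a constant
$c>0$ with
\[
\log(3^{-m}\det S'_0)\geq c\,t^4-O(\ep^{12}).
\]
By \eqref{eq:cross}, the entries of $E$ between cells $a$ and $b$ are
$\ep^5d_{ab}+O(\ep t^2)$. We expand
\[
\log\det S'=\log\det S'_0-\tfrac12\tr\bigl((S_0'^{-1}E)^2\bigr)+O(|E|^3).
\]
Since $|E|^2=O(\ep^{10}+\ep^2t^4)$, inequality \eqref{eq:budget} forces
$t^4=O(\ep^{10})$. Hence the entries of $E$ are $\ep^5d_{ab}+O(\ep^6)$. The
entries of each block of $S_0'^{-1}$ sum to $\frac23+O(t)$, so half the
trace equals $\eta\,\ep^{10}+O(\ep^{11})$. Returning to \eqref{eq:budget},
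we get $\Delta(S',\Sigma')=O(\ep^{11})$ and thus
$\Sigma'=S'+O(\ep^{11/2})$.

Consequently $\sigma_{ij}=\ep^5d_{ab}+O(\ep^{11/2})$ for leaves in
different cells $a,b$, and $\sigma_{ij}=1+O(t)$ for leaves in different
cherries of one cell. So all clades of $T$ satisfy \eqref{eq:clade}, and
$T'=T$. The case $\Sigma\in\cL_T$ now applies.
\end{proof}

\begin{proof}[Proof of the last assertion of Theorem~\ref{thm:main}]
Let $J=\langle w\rangle^3$, and take the $b_i$ to be the monomials of
degrees $1$ and $2$. Then $n$ and the rank of $\cO$ are polynomial in $k$.
In Lemma~\ref{lem:sos}, each $U_a$ is a combination of the $t_b$ with
constant coefficients and of the $l_b$ with affine coefficients. So $C$,
$P$ and $\bp_0$ are found by linear algebra. The order $M$ is an absolute
constant. Hence \eqref{eq:approx} is obtained by solving a bounded number
of rational linear systems of polynomial size. Here $\Phi_S$ is evaluated
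in $\cO$ as a product of $n$ factors, and it is never expanded in
$\cA[\xi,y]$. The two corrections to $S$ solve linear systems over $\cA$ of
polynomial size, degree and bit length. Gaussian elimination, always
pivoting on an entry of least order in $\ep$, finds solutions with the
required divisibility. Their entries are ratios of minors.

It remains to see that $\ep=2^{-\rm poly}$ is small enough. All polynomials
in our estimates have polynomial degree in polynomially many variables.
Their coefficients are bounded by $2^{\rm poly}$ on a disc
$|\ep|\leq2^{-\rm poly}$. The least eigenvalue of $S^0$ is at least an
absolute constant times $h^2$. The constants $c^{-1}$ and $C$ in
$G_0\geq c\varrho^{12}-C$ are at most $2^{\rm poly}$. Hence so are the
implied constants in this section and the radius of $B$. In the
coordinates $(w,y)$ the ideal $I$ is monomial, so the bound on $H_1$ in the
proof of (a) can be checked term by term. Finally, the monomial generators
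of $I$ are combinations of the $l_a$, $t_a$ and $y_j$ with affine
coefficients of polynomial bit length. Thus $\gamma\geq2^{-\rm poly}$.
\end{proof}

\section{Maximum likelihood arithmetic, topology and complexity}\label{sec:apps}

In each application below, $G$ takes a value less than $1$. By
Theorem~\ref{thm:main}(c), the three models \eqref{eq:models} then have the
same MLEs, and the same likelihood regions above the threshold in (c). By
\eqref{eq:profile} and (b), it suffices to study $G$ on $B$. We always take
$\ep$ to be a small positive rational number.

\begin{proof}[Proof of Theorem~\ref{thm:univ}]
(1) Let $g$ be the minimal polynomial of $\alpha$, and let
$J=\langle g\rangle$. Choose $a\in\QQ$ closer to $\alpha$ than to any other
real root of $g$. Since $g'$ is invertible modulo $g$, there is a
polynomial $f$ with $f\equiv(w-a)^2$ and $f'\equiv0$ modulo $g$. On $B$ we
have $f\geq f(\alpha)-Cg^2$ for some $C$. This holds near $\alpha$ because
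$f'(\alpha)=0$, near the other real roots because $f>f(\alpha)$ there, and
elsewhere by compactness. By (a),
\[
G-\ep f(\alpha)\;\geq\;(\gamma-C\ep)(g^2+|y|^2)\qquad\text{on } B.
\]
Where $g$ and $y$ vanish, we have $G=\ep(w-a)^2$. Hence $(\alpha,0)$ is the
unique minimizer of $G$. The coordinate change is an automorphism over
$\QQ$, so the optimal weights generate $\QQ(\alpha)$. By
Proposition~\ref{prop:contrast}, so do the entries of the MLE.

(2) Let $\mu$ be the Milnor number of $f$ at $0$, and take
$J=\langle w\rangle^j$ with $2j\geq\mu+2$. Near $w=0$ we have $f\geq0$. On
the rest of $B$, the function $H$ is bounded below by a positive constant.
So the origin is the unique minimizer of $G$. By \eqref{eq:profile},
\[
e^{-\ell-n}/\phi=(1+\ep^{12}G)\exp\Bigl(\sum_v\psi(\lambda_vQ_v)\Bigr).
\]
Append the coordinates $\lambda_vQ_v-1$ to $y$. By (a), the Hessian of this
function in $y$ is positive definite at the origin. Along $y=0$, its
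gradient in $y$ is $O(|w|^j)$ and its value is
$1+\ep^{13}f+O(|w|^{2j})$. The Morse lemma with parameters brings it to
the form $1+\ep^{13}(\tilde f(w)+|y|^2)$ with
$\tilde f=f+O(|w|^{2j})$. Tougeron's theorem \cite[\S6]{AGV} says that a
germ with Milnor number $\mu$ is determined, up to a change of
coordinates, by its Taylor polynomial of degree $\mu+1$. So we can replace
$\tilde f$ by $f$.

(3) Embed $X$ in some $\RR^k$ and take a smooth regular neighborhood. By
polynomial approximation, there is a polynomial $F\in\QQ[w]$, with $0$ as
a regular value, such that $\{F\leq0\}$ is compact and homotopy equivalent
to $X$. Let $j=\deg F$, and take $J=\langle w\rangle^{j+1}$ and
$f=\ep^{2j-1}F(w/\ep)$. By \eqref{eq:main} and (a), as $\ep\to0$,
\[
\ep^{-2j}\,G(\ep w,\ep^jy)\;\longrightarrow\;F(w)+Z(y)
\]
coefficientwise, where $Z$ is a positive definite quadratic form. By (a)
and (b), the set where the left side is nonpositive lies in the compact
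set $\{F+\gamma|y|^2\leq0\}$. Since $0$ is a regular value of the limit,
the set $\{G\leq0\}$ is diffeomorphic to $\{F+Z\leq0\}$ for small $\ep$.
The latter deformation retracts onto $\{F\leq0\}$. Finally, $\ell$ is
concave in $\lambda$. Moving each $\lambda_v$ linearly to $1/Q_v$ retracts
the region $\{\ell\geq-n-\log\phi\}$ onto $\{G\leq0\}$.
\end{proof}

For Theorem~\ref{thm:etr} we reduce from the following problem. The proof
uses the standard device of repeated squaring, as in \cite{SS}.

\begin{lem}\label{lem:quartic}
It is $\exists\RR$-hard to decide whether a quartic form with rational
coefficients takes a negative value.
\end{lem}

\begin{proof}
It is $\exists\RR$-complete to decide whether integer polynomials
$f_1,\ldots,f_r$ of degree at most two have a common zero in the unit ball
\cite[Lemma 3.9]{Sch}. Put $E=\sum f_i(x)^2+(x_0^2+|x|^2-1)^2$. A nonzero
minimum of an integer polynomial of bounded degree on the ball of radius
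$2$ is at least $2^{-2^{\rm poly}}$ in absolute value \cite{JPT}. So we can
compute a polynomially bounded $N$ such that either $E$ has a real zero or
$E\geq2^{-2^N}$ everywhere. Define
\[
W=E+(t_0-\tfrac14)^2+\sum_{j<N}(t_{j+1}-t_j^2)^2+(t_N^2+t_*^2-1)^2,
\qquad V=W-t_N^2/400,
\]
and let $a_j=4^{-2^j}$. If $E$ has a zero, then $W$ has a zero with
$t_j=a_j$, and there $V<0$.

Conversely, suppose $V<0$ at some point, so that
$\delta=\sqrt W<|t_N|/20$. From $t_N^2\leq1+\delta$ we get $|t_N|<5/4$ and
$\delta<1/16$. Induction gives $|t_j-a_j|\leq4\delta$, since
$\delta+4\delta(\frac12+4\delta)\leq4\delta$. Hence
$|t_N|\leq\frac54a_N$, and $E\leq\delta^2<2^{-2^N}$. So $E$ has a zero. The
required quartic form is the homogenization of $V$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:etr}]
The models are cones, so every MLE satisfies $\tr(S\Sigma^{-1})=n$. Thus
$\max\ell>-n-\log\phi$ if and only if some $\Sigma$ in the model has
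$\tr(S\Sigma^{-1})=n$ and $\det\Sigma<\phi$. With the inverse and a
Cholesky factor of $\Sigma$ as additional unknowns, this is an existential
formula of polynomial size. A matrix $\Sigma_0$ in the model fails to be
an MLE if and only if $\tr(S\Sigma_0^{-1})\neq n$ or this formula holds
with $\phi=\det\Sigma_0$. This proves membership in $\exists\RR$ and
$\forall\RR$.

For hardness, apply Theorem~\ref{thm:main} to a quartic form $f$ and
$J=\langle w\rangle^3$. Let $\Sigma_0$ be the rational matrix given by
$(w,y)=0$ and $\lambda_v=1/Q_v$. It satisfies
$\ell(\Sigma_0)=-n-\log\phi$, and by (c) its edge lengths are positive. If
$f\geq0$, then (a) and (b) show that $G>0$ away from the origin, so
$\Sigma_0$ is the unique MLE. If $f(w)<0$ for some $w$, then
\[
G(tw,0)=\ep\,t^4f(w)+O(t^6)<0\qquad\text{for small } t\neq0,
\]
so $\Sigma_0$ is not a local maximum. Lemma~\ref{lem:quartic} finishes the
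proof.
\end{proof}

\begin{rem}
The construction also gives an unconditional lower bound on precision.
Take $E=0$ in the proof of Lemma~\ref{lem:quartic}. The resulting form
takes negative values, but it satisfies $f\geq-a_N^2|w|^4$. By (a) and (b),
every point with $G<0$ has $0<|w|\leq2^{{\rm poly}(N)}4^{-2^N}$. So $S$ and
$\Sigma_0$ have bit length polynomial in $N$, and $\Sigma_0$ is not a local
maximum, yet every rational point of the model with higher likelihood has
bit length $2^{\Omega(N)}$.
\end{rem}

Our data are far from the model, so these results are consistent with the
concavity theorem of \cite{ZUR}. The proof also uses in an essential way
that $J$ is zero-dimensional, since finitely many toric coordinates must
span $\QQ[w]/J$. We do not know whether the set of MLEs on a fixed tree
can have positive dimension when $S$ is positive definite.

\begin{thebibliography}{99}

\bibitem{AGV} V.~I.~Arnold, S.~M.~Gusein-Zade and A.~N.~Varchenko:
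\emph{Singularities of Differentiable Maps, Volume I}, Birkh\"auser, 1985.

\bibitem{BCEMR} T.~Boege, J.~I.~Coons, C.~Eur, A.~Maraj and F.~R\"ottger:
\emph{Reciprocal maximum likelihood degrees of Brownian motion tree models},
arXiv:2009.11849.

\bibitem{CHHP} B.~Chor, M.~D.~Hendy, B.~R.~Holland and D.~Penny:
\emph{Multiple maxima of likelihood in phylogenetic trees: an analytic approach},
Mol.\ Biol.\ Evol.\ {\bf 17} (2000) 1529--1541.

\bibitem{CT} B.~Chor and T.~Tuller:
\emph{Finding a maximum likelihood tree is hard}, J.~ACM {\bf 53} (2006) 722--744.

\bibitem{CCMN} J.~I.~Coons, S.~Cox, A.~Maraj and I.~Nometa:
\emph{ML degrees of Brownian motion tree models: star trees and root invariance},
preprint, 2024.

\bibitem{DMS} C.~Dellacherie, S.~Mart\'inez and J.~San Mart\'in:
\emph{Inverse M-Matrices and Ultrametric Matrices},
Lecture Notes in Math.\ {\bf 2118}, Springer, 2014.

\bibitem{F73} J.~Felsenstein:
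\emph{Maximum-likelihood estimation of evolutionary trees from continuous characters},
Amer.\ J.\ Hum.\ Genet.\ {\bf 25} (1973) 471--492.

\bibitem{F85} J.~Felsenstein:
\emph{Phylogenies and the comparative method}, Amer.\ Nat.\ {\bf 125} (1985) 1--15.

\bibitem{JPT} G.~Jeronimo, D.~Perrucci and E.~Tsigaridas:
\emph{On the minimum of a polynomial function on a basic closed semialgebraic
set and applications}, SIAM J.\ Optim.\ {\bf 23} (2013) 241--255.

\bibitem{MS} T.~Miltzow and R.~F.~Schmiermann:
\emph{On classifying continuous constraint satisfaction problems},
Proc.\ 62nd IEEE Symposium on Foundations of Computer Science, 2021.

\bibitem{Mnev} N.~E.~Mn\"ev:
\emph{The universality theorems on the classification problem of configuration
varieties and convex polytopes varieties},
Lecture Notes in Math.\ {\bf 1346}, Springer, 1988, 527--543.

\bibitem{Roch} S.~Roch:
\emph{A short proof that phylogenetic tree reconstruction by maximum likelihood
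is hard}, IEEE/ACM Trans.\ Comput.\ Biol.\ Bioinform.\ {\bf 3} (2006) 92--94.

\bibitem{Sch} M.~Schaefer:
\emph{Realizability of graphs and linkages}, in: Thirty Essays on Geometric
Graph Theory, Springer, 2013, 461--482.

\bibitem{SS} M.~Schaefer and D.~\v{S}tefankovi\v{c}:
\emph{Fixed points, Nash equilibria, and the existential theory of the reals},
Theory Comput.\ Syst.\ {\bf 60} (2017) 172--193.

\bibitem{STZ} B.~Sturmfels, S.~Timme and P.~Zwiernik:
\emph{Estimating linear covariance models with numerical nonlinear algebra},
arXiv:1909.00566.

\bibitem{SUZ} B.~Sturmfels, C.~Uhler and P.~Zwiernik:
\emph{Brownian motion tree models are toric}, arXiv:1902.09905.

\bibitem{THSZU} M.~Truell, J.-C.~H\"utter, C.~Squires, P.~Zwiernik and C.~Uhler:
\emph{Maximum likelihood estimation for Brownian motion tree models based on
one sample}, arXiv:2112.00816.

\bibitem{Vakil} R.~Vakil:
\emph{Murphy's law in algebraic geometry: badly-behaved deformation spaces},
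Invent.\ Math.\ {\bf 164} (2006) 569--590.

\bibitem{ZUR} P.~Zwiernik, C.~Uhler and D.~Richards:
\emph{Maximum likelihood estimation for linear Gaussian covariance models},
J.~R.\ Stat.\ Soc.\ Ser.~B {\bf 79} (2017) 1269--1292.

\end{thebibliography}

\end{document}
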